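# Optimal Transport Without Log-Concavity: Evaluating Lipschitz Brenier Maps by Smooth Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brenier map sends Gaussian noise to a target distribution at least quadratic cost. Estimating it from samples suffers from the curse of dimensionality, even when the map is Lipschitz. We show that access to the target's log-density removes the exponential cost, with no log-concavity assumption. Suppose the log-density is $\beta$-smooth and the map is $L$-Lipschitz, and put $\kappa=L\sqrt\beta$. Then the map and its inverse can be evaluated at a typical point, to accuracy $\varepsilon$, in time $\exp(O(\kappa\log^2(d\kappa/\varepsilon)))$. The inverse map is computed by a planning recursion whose closed-form backup is designed to be a contraction. The forward map is then recovered by a randomized continuation that relies on a second-order local model. We also show that smoothness and a Poincaré inequality, which suffice for efficient sampling, do not suffice for efficient transport: with polynomially bounded constants, $2^{\Omega(d)}$ queries can be necessary.

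## 1. Introduction

Generative models turn Gaussian noise into data, and many different maps do this. The Brenier map $T$ is the one that moves points least. It defines multivariate quantiles, and its inverse $S$ defines multivariate ranks (Chernozhukov et al., 2017). One rarely needs all of $T$ at once. A generator evaluates it at one noise vector, and a rank is computed for one observation. We therefore ask a local question: given queries to the log-density of a target $\nu$ on $\mathbb R^d$, what does one value $T(x)$ or $S(y)$ cost?

**Regular maps, multimodal targets.** Statistical optimal transport usually assumes that the *map* is regular, and it still finds rates that degrade exponentially with $d$ (Hütter & Rigollet, 2021). Sampling theory shows that log-density queries can beat the curse of dimensionality without log-concavity (Vempala & Wibisono, 2019). It is natural to ask whether such queries do the same for transport. We study all smooth targets whose Brenier map is Lipschitz. These can be far from log-concave. For example, every rotation of the product density $\propto\prod_i e^{-y_i^2/2-2\cos y_i}$ has $2^d$ modes and $\kappa=O(1)$.

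**Designing the backup.** Planning with a generative model computes the value of one state at a cost that does not depend on the number of states. Dam (2026) argues that this cost is governed by the curvature of the local backup. The backup can therefore be redesigned to make recursion cheap, at the price of an explicit bias. We make a similar tradeoff in the Monge–Ampère equation for $S$. The unknown becomes the matrix field $\nabla S+(\nabla S)^{-1}$, a transition adds noise and removes it, and the backup is a smoothed absolute value. Its slope is at most $(\kappa-1)/(\kappa+1)$, so the recursion has depth $O(\kappa\log(\kappa/\varepsilon))$.

**A second-order local model.** The recursion is accurate only at points that look like samples of $\nu$. An ordinary root finder for $S(y)=x$ would leave that set immediately. We follow a path that stays inside it and randomize every query at a scale $\tau$. The randomization moves the query by $\tau\sqrt d$, yet the answer is needed to within $\tau$. Here we use a quadratic model of the potential with a cubic remainder, similar to Dam's model of the backup. It reduces the error to order $\tau^2$, which is enough to complete the path.

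**Result, scope, and positioning.** To our knowledge, no published algorithm has subexponential cost on this class. Our bound is quasi-polynomial for fixed $\kappa$, and we do not obtain a polynomial one. We follow Dam (2026) in pairing recursive planning with optimal transport, but use none of its theorems.

**Contributions.** First, we prove a depth–cost bound for recursions that alternate a contractive backup with a sampled linear operator (Theorem 4.2). Second, we put the Monge–Ampère equation in this form and evaluate $S$, with a bias bound that also covers maps that are not Lipschitz (Theorem 7.1). Third, we evaluate $T$ (Theorem 8.1). Fourth, we prove an exponential separation between sampling and optimal transport (Theorem 9.1).

*Table 1. Guarantees for optimal transport maps in dimension $d$.*

| Method | Access | Class | Cost |
|---|---|---|---|
| Hütter & Rigollet (2021) | samples | maps of fixed smoothness | $\varepsilon^{-\Theta(d)}$ samples |
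| Lindsey & Rubinstein (2017) | densities | log-concave target | a mesh in $\mathbb R^d$ |
| Jiang et al. (2025) | gradients | coordinatewise maps | polynomial |
| **Theorem 7.1**, for $S$ | $V,\nabla V$ | Lipschitz $T$, error $\varepsilon\sqrt d$ | $(d\kappa/\varepsilon)^{O(\kappa\log(\kappa/\varepsilon))}$ |
| **Theorem 8.1**, for $T$ | $V,\nabla V$, one sample | Lipschitz $T$, error $\varepsilon L$ | $e^{O(\kappa\log^2(d\kappa/\varepsilon))}$ |
| **Theorem 9.1**, for $T$ | $V,\nabla V$, samples | smooth, Poincaré | $2^{\Omega(d)}$ necessary |

## 2. Related Work

**Computing transport maps.** Lindsey & Rubinstein (2017) turn the Monge–Ampère equation into a convex program when the measure being mapped onto is log-concave. The same convexity explains why we compute $S$ first: it maps onto a Gaussian, whatever $\nu$ is. Jiang et al. (2025) give end-to-end guarantees for coordinatewise maps, and Khoo & Tang (2025) study convex relaxations in high dimension. Diffusion flows also transport a Gaussian to $\nu$, but in general not optimally (Lavenant & Santambrogio, 2022).

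**Planning and local evaluation.** Recursive evaluation at one state goes back to Kearns et al. (2002). Grill et al. (2019) and Dam (2026) exploit smooth backups. Cetin et al. (2025) evaluate gradient iterates of very large stochastic programs on demand.

**High-dimensional elliptic equations.** The closest analytical precedent is Marwah et al. (2023). They unroll logarithmically many preconditioned gradient steps to bound the Barron norm of solutions of variational PDEs. Their result concerns representation and assumes that the nonlinearity has controlled Barron growth. Our fixed-point map is a Peaceman–Rachford splitting (Lions & Mercier, 1979), of the kind used for composite materials by Eyre & Milton (1999).

**Regularity and sampling.** Lemma 5.3 adapts the translation argument of Kolesnikov (2013, Theorem 4.3). Lipschitz bounds beyond the log-concave case appear in Colombo et al. (2017). Our transitions, and their implementation by rejection, come from the proximal sampler (Lee et al., 2021; Chen et al., 2022).

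**Hardness.** Theorem 9.1 combines two known ideas. Anisotropic transport degenerates into conditional transport (Carlier et al., 2010), and conditional sampling can invert a one-way function (Gupta et al., 2024).

## 3. Background: Brenier Maps and the Query Model

Let $\gamma=N(0,I_d)$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for $L^2$ norms over both the input and the algorithm's randomness.

A query at $y$ returns $\nabla V(y)$ and $V(y)$, the latter up to a fixed additive constant. We work with real arithmetic and allow Gaussian sampling and symmetric eigendecomposition. The running time of each algorithm is then $\mathrm{poly}(d)$ times its number of queries.

**Assumption 3.1.** The target $\nu=e^{-V}$ is a probability density with $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\beta$. The Brenier map $T$ from $\gamma$ to $\nu$ lies in the Sobolev space $H^1(\gamma)$. The algorithm knows $\beta$ and a number $L$ with $\kappa:=L\sqrt\beta\ge2$.

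The amount by which $T$ fails to be $L$-Lipschitz is measured by
$$\omega:=L^{-1}\big(\mathbb E_\gamma|(\nabla T-LI)_+|^2\big)^{1/2},$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. In our main case $T$ is $L$-Lipschitz and $\omega=0$.

**Facts we use.** Let $S$ be the Brenier map from $\nu$ to $\gamma$, and let $M=\nabla S$.

1. The maps $S$ and $T$ are gradients of convex functions and are inverse to each other almost everywhere (Brenier, 1991).
2. If $\nabla^2V\preceq\beta I$, then $S$ is $\sqrt\beta$-Lipschitz. No convexity of $V$ is needed (Caffarelli, 2000; see also Kolesnikov, 2013, Section 6).
3. Almost everywhere, $M$ is symmetric positive definite, $\nabla T=M^{-1}\circ T$, and (McCann, 1997)
$$V=\tfrac12|S|^2-\log\det M+\tfrac d2\log2\pi. \tag{1}$$

**Normalization.** Divide the target variable by $L/\sqrt\kappa$. This leaves $\kappa$, $\omega$ and the values of $S$ unchanged. In the new units,
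$$\beta=\kappa,\qquad L=\sqrt\kappa,\qquad M\preceq\sqrt\kappa\,I. \tag{2}$$
We use these units in Sections 5–8 and in their proofs, unless stated otherwise.

## 4. Curvature-Driven Recursion: General Theory

Let $\mathsf H=L^2(\nu;\mathbb R^d\times\mathbb R^{d\times d})$.

**Assumption 4.1 (Curvature model).**

1. *(Backup)* The map $F:\mathbb R^{d\times d}\to\mathbb R^{d\times d}$ is $\rho$-Lipschitz with $\rho<1$, and $\|F(q)\|_{\rm op}\le b$ for all $q$.
2. *(Rollout)* The operator $\Pi$ on $\mathsf H$ is self-adjoint with $0\preceq\Pi\preceq I$. Let $\hat B$ be any randomized matrix-valued routine with $\|\hat B\|_{\rm op}\le b$ and mean $\bar B$. Then $\mathrm{Rollout}(\hat B,y)$ is an unbiased estimate of $\Pi(0,\bar B)(y)$. For $y\sim\nu$, it has second moment at most $\sigma^2$, calls $\hat B$ once at a point with law $\nu$, and makes at most $c$ other queries in expectation.
3. *(Consistency)* There are fields $s^*,m^*,B^*$ with $F(2m^*-B^*)=B^*$ and $\|\Pi(0,B^*)-(s^*,m^*)\|\le\eta$.

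Two routines call each other, with fresh randomness in every call.

> **Algorithm 1.**
>
> $\mathrm{Estimate}(k,y)$: return the average $(\hat s,\hat m)$ of $N$ runs of $\mathrm{Rollout}(\mathrm{Backup}(k,\cdot),y)$.
>
> $\mathrm{Backup}(k,y)$: if $k=0$, return $F(0)$. Otherwise set $(\hat s,\hat m)\leftarrow\mathrm{Estimate}(k-1,y)$ and return $F\big(2\hat m-\mathrm{Backup}(k-1,y)\big)$.

**Theorem 4.2 (Curvature, depth and cost).** Under Assumption 4.1, for $Y\sim\nu$,
$$\|\mathrm{Estimate}(K,Y)-(s^*,m^*)(Y)\|\le2b\sqrt d\,\rho^K+\frac{1+\rho}{1-\rho}\Big(\frac\sigma{\sqrt N}+\eta\Big).$$
The expected number of queries is at most $c(N+1)^{K+1}$.

*Proof.* See Appendix A.

The slope of the backup determines the exponent $K$. The variance $\sigma^2$ affects only the base.

## 5. A Smoothed Backup for the Monge–Ampère Equation

### 5.1 Closed form

For a matrix $q$, let $[q]$ be obtained by symmetrizing $q$ and clipping its eigenvalues to $[-r,r]$, where $r=\kappa^{1/2}-\kappa^{-1/2}$. Define
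$$F(q)=\big([q]^2+4I\big)^{1/2}.$$
On each eigenvalue this is a regularized choice between two actions, since
$$\sqrt{t^2+4}=\max_{p\in[0,1]}\big\{pt-(1-p)t+4\sqrt{p(1-p)}\big\}.$$

**Proposition 5.1.** The map $F$ satisfies Assumption 4.1(1) with $\rho=\frac{\kappa-1}{\kappa+1}$ and $b=2\sqrt\kappa$. If $m$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, then $F(m-m^{-1})=m+m^{-1}$.

### 5.2 Integration by parts and a mean-square Lipschitz Hessian

**Lemma 5.2.** For every Lipschitz $u:\mathbb R^d\to\mathbb R^d$, we have $\mathbb E_\nu\langle S,u\rangle=\mathbb E_\nu\langle M^{-1},\nabla u\rangle$.

The potential $V$ does not appear in this identity. It enters only through the averaging measure, so its lack of convexity does no harm.

**Lemma 5.3.** For every $z\in\mathbb R^d$ and $Y\sim\nu$, we have $\|M(Y+z)-M(Y)\|\le\kappa|z|$.

### 5.3 The noise–denoise operator

Fix $0<h\le1/(8\kappa d)$. Let $Y\sim\nu$ and $Z\sim\gamma$ be independent, and let $W=Y+\sqrt hZ$ have law $\nu_h$. For $g\in L^2(\nu_h;\mathbb R^d)$, put
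$$G_0g=\mathbb E[g(W)\mid Y],\qquad G_1g=h^{-1/2}\,\mathbb E[g(W)Z^\top\mid Y],\qquad G=(G_0,G_1).$$
The operator $Q=G_0^*G_0$ is the Markov kernel that samples $Y$ given $W$ and then adds fresh noise. Define
$$A=Q+h^{-1}(I-Q),\qquad \Pi=GA^{-1}G^*.$$
Since
$$A^{-1}=\sum_{j\ge0}h(1-h)^jQ^j, \tag{3}$$
applying $\Pi$ amounts to evaluating a Markov reward process with discount $1-h$.

### 5.4 Relation to the exact equation

Let $\tilde M$ be $M$ with its eigenvalues raised to at least $\kappa^{-1/2}$. If $\omega=0$, then $\tilde M=M$.

**Proposition 5.4 (Smoothing bias).** We have $0\preceq\Pi\preceq I$. Assumption 4.1(3) holds with
$$s^*=S,\qquad m^*=\tilde M,\qquad B^*=\tilde M+\tilde M^{-1},\qquad \eta=\kappa\sqrt{2hd}+2\sqrt\kappa\,\omega.$$

The results of this section are proved in Appendix B.

## 6. Sampling the Linear Operator

> **Algorithm 2.**
>
> $\mathrm{Denoise}(w)$: put $h'=h/(1-\kappa h)$ and $\ell(y)=V(w)+\langle\nabla V(w),y-w\rangle-\frac\kappa2|y-w|^2$. Draw $y\sim N(w-h'\nabla V(w),h'I)$ and accept it with probability $e^{\ell(y)-V(y)}$. Repeat until a draw is accepted.
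>
> $\mathrm{Rollout}(\hat B,y)$:
> 1. Draw $Z\sim\gamma$, and draw $J$ with $\Pr(J=j)=h(1-h)^j$ for $j\ge0$. Set $W_0=y+\sqrt hZ$.
> 2. For $i=0,\dots,J$, set $Y_i=\mathrm{Denoise}(W_i)$. If $i<J$, set $W_{i+1}=Y_i+\sqrt hZ_{i+1}$ with a fresh $Z_{i+1}\sim\gamma$.
> 3. Set $\xi=h^{-1}\hat B(Y_J)(W_J-Y_J)$. Return $(\xi,\ h^{-1/2}\xi Z^\top)$.

**Lemma 6.1.** Algorithm 2 satisfies Assumption 4.1(2) with $\sigma^2=16\kappa d^2/h^2$ and $c=3/h$.

*Proof.* See Appendix C.1.

## 7. Complexity Analysis for the Inverse Map

**Theorem 7.1.** Let Assumption 3.1 hold and let $\varepsilon\in(0,1)$. Run Algorithm 1 with
$$h=\frac{\varepsilon^2}{32\kappa^4d},\qquad N=\Big\lceil\frac{256\kappa^3d}{h^2\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\kappa\log\frac{16\sqrt\kappa}\varepsilon\Big\rceil .$$
For $Y\sim\nu$, the output $(\hat s,\hat m)$ of $\mathrm{Estimate}(K,Y)$ satisfies
$$\|(\hat s,\hat m)-(S,\tilde M)(Y)\|\le\varepsilon\sqrt d+2\kappa^{3/2}\omega .$$
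The expected number of queries is $(d\kappa/\varepsilon)^{O(\kappa\log(\kappa/\varepsilon))}$.

*Proof.* See Appendix C.2.

**Implication.** For Lipschitz $T$, any fixed error per coordinate costs time polynomial in $d$.

The same holds under a moment bound alone. Suppose that $\mathbb E_\gamma\operatorname{tr}\big((\nabla T)^4\big)\le\Lambda d$ in the original units. Then $\omega\le\sqrt{\Lambda d}/L^2$. The choice $L=\max\{4\Lambda\beta^{3/2}\varepsilon^{-2},\,2\beta^{-1/2}\}$ makes the bias term at most $\varepsilon\sqrt d$, and $\kappa$ does not depend on $d$.

## 8. Second-Order Continuation for the Forward Map

Now let $T$ be $L$-Lipschitz. Given $\varepsilon,p\in(0,1)$, put
$$\tau=\frac{\varepsilon p^3}{10^9\kappa^6d^4},\qquad R=2\sqrt{d/p},\qquad n=\Big\lceil\frac{2\pi\sqrt\kappa R}\tau\Big\rceil,\qquad \theta_j=\frac{j\pi}{2n}.$$

Let $\mathrm{Est}(y)$ be the algorithm of Theorem 7.1 at accuracy $\tau^3/\sqrt d$, with two changes:

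- It projects $\hat m$ onto the symmetric matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.
- It aborts and returns $(0,I)$ once it has used $\tau^{-2}$ times the bound on its expected number of queries.

> **Algorithm 3.** $\mathrm{Transport}(x)$:
> 1. Draw one sample $y_0\sim\nu$. Set $\hat y_0=y_0$, and let $\hat x_0$ be the vector returned by $\mathrm{Est}(y_0)$.
> 2. For $j=1,\dots,n$: draw $w_j\sim N(\hat y_{j-1},\tau^2I)$, compute $(\hat s_j,\hat m_j)=\mathrm{Est}(w_j)$, and set
> $$\hat y_j=w_j+\hat m_j^{-1}\big(\hat x_0\cos\theta_j+x\sin\theta_j-\hat s_j\big).$$
> 3. Return $\hat y_n$.

**Theorem 8.1.** Let Assumption 3.1 hold with $T$ $L$-Lipschitz, and let $X\sim\gamma$. With probability at least $1-p$, the output of $\mathrm{Transport}(X)$ is within $\varepsilon L$ of $T(X)$ in the original units. Every run uses one sample from $\nu$ and at most
$$\exp\Big(O\Big(\kappa\log^2\frac{d\kappa}{\varepsilon p}\Big)\Big)$$
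queries.

*Proof.* See Appendix D.

**Remark 8.2 (Role of the Hessian).** The path has order $1/\tau$ steps, so each step must fail with probability $o(\tau)$. Without $\hat m_j$, the local error would be of order $\tau\sqrt d$, which already exceeds the tolerance $\tau$. With $\hat m_j$, Lemma 5.3 gives an error of order $\tau^2$ and a failure probability of order $\tau^{3/2}$.

## 9. Isoperimetry Does Not Suffice

**Theorem 9.1.** There is an absolute constant $C$ such that, for all large even $d$, some family of densities $e^{-V}$ on $\mathbb R^d$ has the following properties.

1. Each member has $\|\nabla^2V\|_{\rm op}\le d^C$ and Poincaré constant at most $d^C$. Each can be sampled exactly with one query.
2. Suppose that an algorithm, given $X\sim\gamma$, returns a point within $d^{-12}$ of $T(X)$ with probability at least $2/3$, for every member. Then its worst-case number of queries plus samples is at least $2^{d/2-1}-1$.

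*Proof.* See Appendix E.

## 10. Discussion and Limitations

A Lipschitz Brenier map from a Gaussian to a smooth target can be evaluated in quasi-polynomial time, however many modes the target has. In contrast, no algorithm is polynomial in the dimension, smoothness, Poincaré constant and inverse accuracy.

Several questions remain. Our recursion branches polynomially at each of logarithmically many levels. A doubly logarithmic cascade, as in Dam (2026), would seem to need errors that are small pointwise, whereas ours are small only in $L^2$. The maps in Theorem 9.1 are not claimed to be Lipschitz, so we do not know whether $\kappa$ must appear in the exponent of our upper bounds. We assume exact queries and a Gaussian source, and we do not treat two marginals that both fail to be log-concave. Finally, the constants are far too large for practical use.

---

# Appendix

## A. Curvature-driven recursion: proof of Theorem 4.2

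**I. A nonexpansive reflection.** Let $\mathcal RB$ be the matrix component of $(2\Pi-I)(0,B)$. Since $0\preceq\Pi\preceq I$, we have $\|\mathcal RB\|\le\|B\|$. Consistency gives
$$\|\mathcal RB^*-(2m^*-B^*)\|\le2\eta .$$

**II. One level.** Let $\hat B_k=\mathrm{Backup}(k,\cdot)$ have mean $\bar B_k$, and let $v_k$ be its variance averaged over $Y\sim\nu$. Put $e_k=\|\hat B_k(Y)-B^*(Y)\|$, so that
$$e_k^2=\|\bar B_k-B^*\|^2+v_k .$$

At level $k+1$, the argument of $F$ is $\hat q=2\hat m-\hat B_k(Y)$. Given $Y$, its two terms are independent and its mean is $\mathcal R\bar B_k(Y)$. Hence
$$\|\hat q-\mathcal RB^*\|^2\le\|\mathcal R(\bar B_k-B^*)\|^2+v_k+\frac{4\sigma^2}N\le e_k^2+\frac{4\sigma^2}N .$$
Since $B^*=F(2m^*-B^*)$ and $F$ is $\rho$-Lipschitz,
$$e_{k+1}\le\rho\,\big(e_k+2\sigma/\sqrt N+2\eta\big).$$
Also $e_0\le2b\sqrt d$. Therefore
$$e_K\le2b\sqrt d\,\rho^K+\frac{2\rho}{1-\rho}\Big(\frac{\sigma}{\sqrt N}+\eta\Big).$$

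**III. The output.** The error of $\mathrm{Estimate}(K,Y)$ is at most
$$\sigma/\sqrt N+\|\Pi(0,\bar B_K-B^*)\|+\eta\le\sigma/\sqrt N+e_K+\eta .$$
Together with step II, this gives the error bound.

**IV. Cost.** Every recursive call is made at a point with law $\nu$. The expected cost $c_k$ of $\hat B_k(Y)$ therefore satisfies $c_0=0$ and $c_{k+1}\le(N+1)c_k+Nc$. It follows that $c_k\le c((N+1)^k-1)$. The final call costs at most $N(c_K+c)\le c(N+1)^{K+1}$. ∎

## B. The smoothed backup

We first record a consequence of smoothness. Since $V(y-a)\le V(y)-\langle a,\nabla V(y)\rangle+\frac\kappa2|a|^2$, integrating over $y$ gives
$$\mathbb E_\nu\,e^{\langle a,\nabla V\rangle}\le e^{\kappa|a|^2/2}\qquad\text{for all }a. \tag{4}$$
In particular $\mathbb E_\nu\nabla V=0$, and so
$$\mathbb E_\nu[V(Y+z)-V(Y)]\le\tfrac\kappa2|z|^2. \tag{5}$$

### B.1 Proof of Proposition 5.1

The map $q\mapsto[q]$ is the Frobenius projection onto a convex set, so it is nonexpansive. On $[-r,r]$, the function $f(t)=\sqrt{t^2+4}$ has Lipschitz constant $r/\sqrt{r^2+4}=\frac{\kappa-1}{\kappa+1}$ and maximum $\kappa^{1/2}+\kappa^{-1/2}\le2\sqrt\kappa$.

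For symmetric $q,q'$ with eigenpairs $(a_i,u_i)$ and $(a'_j,u'_j)$,
$$|f(q)-f(q')|^2=\sum_{i,j}\big(f(a_i)-f(a'_j)\big)^2\langle u_i,u'_j\rangle^2 .$$
The same formula holds with $f$ replaced by the identity. So the Lipschitz constant carries over to matrices.

Finally, $m-m^{-1}$ is not clipped, and $(m-m^{-1})^2+4I=(m+m^{-1})^2$. ∎

### B.2 Proof of Lemma 5.2

First let $u$ be $C^1$ and Lipschitz, so that $u\circ T\in H^1(\gamma)$. Gaussian integration by parts and Fact 3 give
$$\mathbb E_\nu\langle S,u\rangle=\mathbb E_\gamma\langle X,u(T(X))\rangle=\mathbb E_\gamma\operatorname{tr}\big(\nabla u(T(X))\,\nabla T(X)\big)=\mathbb E_\nu\langle M^{-1},\nabla u\rangle .$$
For general Lipschitz $u$, mollify. The functions converge uniformly, and their gradients converge boundedly almost everywhere. Since $S,M^{-1}\in L^2(\nu)$, both sides converge. ∎

### B.3 Proof of Lemma 5.3

Let $u=S(\cdot+z)-S$, so that $\nabla u=M(\cdot+z)-M$.

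At a matrix $m$ with $0\prec m\preceq\sqrt\kappa I$, the second derivative of $-\log\det$ in a symmetric direction $\Delta$ is $|m^{-1/2}\Delta m^{-1/2}|^2\ge|\Delta|^2/\kappa$. Subtracting (1) at $y$ from (1) at $y+z$ therefore gives, almost everywhere,
$$V(y+z)-V(y)\ge\langle S,u\rangle-\langle M^{-1},\nabla u\rangle+\frac1{2\kappa}|\nabla u|^2 .$$
Take expectations under $\nu$. The first two terms on the right cancel by Lemma 5.2. By (5), $\mathbb E_\nu|\nabla u|^2\le\kappa^2|z|^2$. ∎

### B.4 Proof of Proposition 5.4

**I. The operator inequality.** Since $0\preceq Q\preceq I$ and $h\le1$, we have $A\succeq I$. Moreover,
$$\langle g,Ag\rangle=\|G_0g\|^2+h^{-1}\,\mathbb E|g(W)-G_0g(Y)|^2 .$$
Given $Y$, the variables $1,Z_1,\dots,Z_d$ are orthonormal. By Bessel's inequality, the last term is at least $\|G_1g\|^2$. Thus $G^*G\preceq A$, which implies $0\preceq\Pi\preceq I$.

**II. The dual field is annihilated.** Put $e=(S,M)$ and $e'=(S,-M^{-1})$. For bounded $g$, the function $u=G_0g$ is Lipschitz and $\nabla u=G_1g$. Lemma 5.2 then gives $\langle e',Gg\rangle=0$. Bounded functions are dense, so $G^*e'=0$ and $\Pi e'=0$.

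**III. The primal field is nearly fixed.** We use $(I-\Pi)^2\preceq I-\Pi$. We also use $\langle f,A^{-1}f\rangle\ge2\langle f,g\rangle-\langle g,Ag\rangle$, with $f=G^*e$ and $g=S$. Together they give
$$\|(I-\Pi)e\|^2\le\|e-GS\|^2+\big(\langle S,AS\rangle-\|GS\|^2\big). \tag{6}$$

Let $\bar M=\mathbb E[M(W)\mid Y]$, which equals $G_1S$ by Gaussian integration by parts. Since $S$ is $\sqrt\kappa$-Lipschitz,
$$\|e-GS\|^2\le\kappa hd+\|M(Y)-\bar M\|^2 .$$
The Gaussian Poincaré inequality, applied conditionally on $Y$, gives
$$\langle S,AS\rangle-\|GS\|^2\le\|M(W)\|^2-\|\bar M\|^2=\|M(W)-\bar M\|^2 .$$
The two matrix terms sum to $\|M(W)-M(Y)\|^2$. By Lemma 5.3, this is at most $\kappa^2hd$. Substituting in (6) yields $\|(I-\Pi)e\|\le\kappa\sqrt{2hd}$.

**IV. Clipping.** By Fact 3 and (2), $\|\tilde M^{-1}-M^{-1}\|=\sqrt\kappa\,\omega$. Inversion is $1$-Lipschitz on $[\sqrt\kappa,\infty)$, so $\|\tilde M-M\|\le\sqrt\kappa\,\omega$ as well.

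Put $\tilde e=(S,\tilde M)$ and $\tilde e'=(S,-\tilde M^{-1})$. Then $(0,B^*)=\tilde e-\tilde e'$, and steps II and III give
$$\|\Pi(0,B^*)-\tilde e\|\le\|(I-\Pi)\tilde e\|+\|\Pi\tilde e'\|\le\kappa\sqrt{2hd}+2\sqrt\kappa\,\omega .$$
Finally, $2m^*-B^*=\tilde M-\tilde M^{-1}$. Proposition 5.1 therefore gives $F(2m^*-B^*)=B^*$. ∎

## C. Rollouts and the inverse map

### C.1 Proof of Lemma 6.1

**I. Denoising is exact.** Smoothness gives $0\le V(y)-\ell(y)\le\kappa|y-w|^2$. The proposal density is proportional to $e^{-\ell(y)-|y-w|^2/(2h)}$. An accepted draw therefore has the law of $Y$ given $W=w$.

**II. Denoising is cheap.** We have $h'\le2h$ and $\kappa h\le1/(8d)$. By Jensen's inequality, the expected number of trials at $w$ is at most
$$\exp\big(\kappa h'^2|\nabla V(w)|^2+\kappa h'd\big)\le e^{1/4}\exp\big(4\kappa h^2|\nabla V(w)|^2\big).$$
Averaging (4) over $a\sim N(0,2tI)$ gives $\mathbb E_\nu e^{t|\nabla V|^2}\le(1-2t\kappa)^{-d/2}$ whenever $2t\kappa<1$. Also $|\nabla V(W)|^2\le2|\nabla V(Y)|^2+2\kappa^2h|Z|^2$. For $w\sim\nu_h$, the expected number of trials is thus at most
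$$e^{1/4}(1-16\kappa^2h^2)^{-d/2}(1-16\kappa^3h^3)^{-d/2}\le e^{1/4}\big(1-\tfrac1{4d}\big)^{-d}\le\tfrac43e^{1/4}<2 .$$

If $y\sim\nu$, then given $J$, each pair $(Y_i,W_i)$ has the law of $(Y,W)$. In particular $Y_J\sim\nu$. There are $\mathbb E(J+1)=1/h$ denoising steps on average. Each uses at most three queries in expectation, so $c=3/h$.

**III. Mean.** The adjoint of $G$ satisfies
$$G^*(0,\bar B)(w)=h^{-1}\,\mathbb E[\bar B(Y)(w-Y)\mid W=w].$$
By (3), $\mathbb E[\xi\mid y,Z]=g(W_0)$, where $g=A^{-1}G^*(0,\bar B)$. Averaging over $Z$ shows that the output has mean $Gg(y)=\Pi(0,\bar B)(y)$.

**IV. Second moment.** For $y\sim\nu$, the vector $Z'=(W_J-Y_J)/\sqrt h$ is standard Gaussian, and $|\xi|^2\le4\kappa|Z'|^2/h$. By Cauchy–Schwarz, $\mathbb E|Z'|^2|Z|^2\le\mathbb E|Z|^4\le3d^2$. The second moment of the output is therefore at most
$$\frac{4\kappa d}h+\frac{12\kappa d^2}{h^2}\le\frac{16\kappa d^2}{h^2}.\qquad∎$$

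### C.2 Proof of Theorem 7.1

The chosen $h$ is at most $1/(8\kappa d)$. Propositions 5.1 and 5.4 and Lemma 6.1 verify Assumption 4.1. Here $\frac{1+\rho}{1-\rho}=\kappa$ and $\rho\le e^{-1/\kappa}$. Theorem 4.2 bounds the error by
$$4\sqrt{\kappa d}\,e^{-K/\kappa}+\frac{4\kappa^{3/2}d}{h\sqrt N}+\kappa^2\sqrt{2hd}+2\kappa^{3/2}\omega .$$
Each of the first three terms is at most $\varepsilon\sqrt d/4$. The expected cost is at most $(3/h)(N+1)^{K+1}$, which has the stated form. ∎

## D. The forward map: proof of Theorem 8.1

**I. The subroutine.** Call a run of $\mathrm{Est}(y)$ *good* if $|\hat s-S(y)|\le\tau^2$ and $|\hat m-M(y)|\le\tau^2$.

Let $y\sim\nu$. Before the two changes, the mean squared error is at most $\tau^6$ by Theorem 7.1. The projection does not increase the error, because $M(y)$ lies in the set projected onto. Markov's inequality, applied to the error and to the cost, gives
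$$\Pr(\text{run is not good})\le2\tau^2. \tag{7}$$

**II. A path of typical points.** Put
$$x_0=S(y_0),\qquad x_j=x_0\cos\theta_j+X\sin\theta_j,\qquad y_j=T(x_j).$$
The vectors $x_0$ and $X$ are independent standard Gaussians. Hence every $x_j$ has law $\gamma$ and every $y_j$ has law $\nu$. Also $y_n=T(X)$.

Let $E_0$ be the event that $\mathrm{Est}(y_0)$ is good and $|x_0|,|X|\le R$. Then $\Pr(E_0^c)\le p/2+2\tau^2$. On $E_0$,
$$|y_j-y_{j-1}|\le\sqrt\kappa\,\pi R/n\le\tau/2. \tag{8}$$

**III. One step from a centered query.** For $y,z\in\mathbb R^d$, define the Taylor remainder
$$\Gamma(y,z)=S(y)-S(y+z)+M(y+z)z .$$
For fixed $z$ and almost every $y$, it equals $\int_0^1\big(M(y+z)-M(y+sz)\big)z\,ds$. Lemma 5.3 and the triangle inequality give
$$\|\Gamma(Y,z)\|\le2\kappa|z|^2\qquad\text{for }Y\sim\nu. \tag{9}$$

Let $\mathcal B(y,\zeta)$ be the event that at least one of the following occurs:

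- (a) $\tau|\zeta|>1$;
- (b) $|\Gamma(y,\tau\zeta)|>\tau/(4\sqrt\kappa)$;
- (c) the run of $\mathrm{Est}(y+\tau\zeta)$ is not good.

Let $f(y)$ be its probability when $\zeta\sim\gamma$. We bound $\mathbb E_\nu f$.

Event (a) has probability at most $d\tau^2$. By (9) and $\mathbb E|\zeta|^4\le3d^2$, event (b) has probability at most $192\kappa^3d^2\tau^2$.

For (c), fix $z$. The KL divergence of the law of $Y+z$ from $\nu$ is $\mathbb E[V(Y+z)-V(Y)]$, which is at most $\kappa|z|^2/2$ by (5). For densities $P,P'$ and a function $0\le\phi\le1$, the triangle inequality in $L^2$ gives
$$\mathbb E_P\phi\le2\,\mathbb E_{P'}\phi+2\int(\sqrt P-\sqrt{P'})^2\le2\,\mathbb E_{P'}\phi+2\,\mathrm{KL}(P\|P').$$
Apply this with (7), and average over $z=\tau\zeta$. Event (c) then has probability at most $4\tau^2+\kappa d\tau^2$. Adding the three bounds,
$$\mathbb E_\nu f\le200\kappa^3d^2\tau^2. \tag{10}$$

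**IV. The Newton error.** Write $w_j=y_j+\tau\zeta_j$ and $\hat x_j=\hat x_0\cos\theta_j+X\sin\theta_j$. Using $x_j=S(y_j)$, the update can be rearranged as
$$\hat m_j(\hat y_j-y_j)=\big(\hat m_j-M(w_j)\big)\tau\zeta_j+(\hat x_j-x_j)+\big(S(w_j)-\hat s_j\big)+\Gamma(y_j,\tau\zeta_j).$$
On $E_0$ and outside $\mathcal B(y_j,\zeta_j)$, each of the first three terms has norm at most $\tau^2$. Since $\|\hat m_j^{-1}\|_{\rm op}\le\sqrt\kappa$,
$$|\hat y_j-y_j|\le3\sqrt\kappa\,\tau^2+\tau/4\le\tau/2. \tag{11}$$

**V. Change of measure.** Let $E_j$ be the event that $E_0$ holds and $\mathcal B(y_i,\zeta_i)$ does not occur for any $i\le j$. Condition on $X$, on $y_0$, and on all randomness before step $j$. This determines $y_j$ and $\hat y_{j-1}$.

On $E_{j-1}$, inequalities (8) and (11) give $|\hat y_{j-1}-y_j|\le\tau$. (For $j=1$, use $\hat y_0=y_0$.) So $\zeta_j\sim N(a,I)$ with $|a|\le1$. The density of this law with respect to $\gamma$ has $L^4(\gamma)$ norm $e^{3|a|^2/2}\le5$. By Hölder's inequality, the conditional probability of $\mathcal B(y_j,\zeta_j)$ is at most $5f(y_j)^{3/4}$.

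Unconditionally, $y_j\sim\nu$. Jensen's inequality and (10) therefore give
$$\Pr(E_{j-1}\setminus E_j)\le5\,(200\kappa^3d^2\tau^2)^{3/4}.$$
Summing over the $n\le7\sqrt\kappa R/\tau$ steps,
$$\Pr(E_n^c)\le\frac p2+2\tau^2+4000\,\kappa^3d^2\sqrt{\tau/p}\le p .$$

**VI. Conclusion.** On $E_n$ we have $|\hat y_n-T(X)|\le\tau/2\le\varepsilon$. Undoing the normalization multiplies this error by $L/\sqrt\kappa\le L$.

The algorithm makes $n+1$ calls to $\mathrm{Est}$. Each has a deterministic budget of $\tau^{-2}(d\kappa/\tau)^{O(\kappa\log(d\kappa/\tau))}$ queries. Since $1/\tau$ and $n$ are polynomial in $d\kappa/(\varepsilon p)$, the query bound follows. ∎

## E. The lower bound: proof of Theorem 9.1

**I. Construction.** Let $d=2k$, and put $a=k^{-8}$, $\sigma=k^{-9}$ and $\delta=k^{-4}$.

Choose an even $C^2$ function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ for $a\le|t|\le k$ and vanishes for $|t|\le a/2$ and for $|t|\ge k+1$. We may take its first two derivatives to be $O(a^{-2})$. Let $\chi(r)=\prod_{i\le k}\chi_0(r_i)$.

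For a permutation $\psi$ of $\{\pm1\}^k$, define maps on $\mathbb R^k$ by
$$\Psi(r)_i=\psi(\operatorname{sgn}r)_i\,|r_i|,\qquad f(r)=\chi(r)\Psi(r).$$
The map $f$ is $C^2$, because $\chi$ vanishes near the coordinate hyperplanes. It and its first two derivatives are bounded by $\mathrm{poly}(k)$, uniformly in $\psi$.

Let $U\sim N(0,I_k)$, and let $\xi$ be independent of $U$ with i.i.d. standard logistic coordinates. Let $\nu_\psi$ be the law of $(\delta U,\ f(U)+\sigma\xi)$. Up to a constant that does not depend on $\psi$, its potential is
$$V(u,v)=\frac{|u|^2}{2\delta^2}+\sum_{i\le k}2\log\cosh\frac{v_i-f_i(u/\delta)}{2\sigma}.$$

**II. Regularity and access.** The first two derivatives of $\log\cosh$ are bounded, so $\|\nabla^2V\|_{\rm op}\le\mathrm{poly}(k)$. The law of $(U,\xi)$ is a product of one-dimensional log-concave laws and has Poincaré constant $O(1)$. The measure $\nu_\psi$ is a $\mathrm{poly}(k)$-Lipschitz image of it, so its Poincaré constant is $\mathrm{poly}(k)$.

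For $s\in\{\pm1\}^k$, the signs of $\nabla_vV(\delta s,0)$ reveal $\psi(s)$. One query therefore suffices for an exact sample. Conversely, one evaluation of $\psi$ simulates any query or any sample.

**III. The optimal map nearly preserves the second block.** Since $\psi$ is a permutation, $\Psi(U)\sim N(0,I_k)$. Also $\Pr(\chi(U)\ne1)=O(k^{-7})$. By Cauchy–Schwarz,
$$\mathbb E|\Psi(U)-f(U)-\sigma\xi|^2=O(k^{-5/2}).$$

Couple $\nu_\psi$ to $\gamma$ by using $\Psi(U)$ as the second Gaussian block and an independent vector as the first. This coupling has cost $k+\delta^2k+O(k^{-5/2})$.

Write $X=(X_1,X_2)$ and $T(X)=(T_1,T_2)$. Then $\mathbb E|X_1-T_1|^2\ge k+\delta^2k-2\delta k$. Optimality of $T$ gives
$$\mathbb E|X_2-T_2|^2\le2\delta k+O(k^{-5/2})=O(k^{-5/2}). \tag{12}$$

**IV. Evaluating the map inverts the permutation.** Since $T(X)\sim\nu_\psi$, we can write $T(X)=(\delta U,f(U)+\sigma\xi)$ with $(U,\xi)$ distributed as above. With probability $1-o(1)$, uniformly in $\psi$, the following two statements hold.

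- We have $\chi(U)=1$ and $\max_i|\xi_i|<k$. Hence $\operatorname{sgn}T_2=\psi(\operatorname{sgn}U)$, and every coordinate of $T_1$ has magnitude at least $\delta a=k^{-12}$.
- We have $|X_2-T_2|\le k^{-9/8}<\min_i|(X_2)_i|$, by (12), Markov's inequality and a union bound. Hence $\operatorname{sgn}T_2=\operatorname{sgn}X_2$.

On this event, the first block of any point within $d^{-12}$ of $T(X)$ has sign vector $\psi^{-1}(\operatorname{sgn}X_2)$.

Now draw $\psi$ uniformly at random. An algorithm as in the theorem, using $q$ queries and samples, inverts $\psi$ at an independent uniform point. It uses at most $q$ evaluations of $\psi$ and succeeds with probability at least $2/3-o(1)$.

Until the preimage has been evaluated, it is uniformly distributed among the remaining points. The success probability is therefore at most $(q+1)/2^k$. For large $k$, this gives $q\ge2^{k-1}-1$. ∎
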